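\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the second order update theorem for one-bit Sigma-Delta modulation on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A one-bit Sigma-Delta modulator that runs once around a circle generally leaves an error of order $N^{-1}$ near its starting point, where $N$ is the number of samples. Graf, Krahmer and Krause-Solberg showed how to remove this error by adding a small constant to the bandlimited input. For a greedy second order scheme with a minimally supported filter and zero initial state, the shifted function is recovered with accuracy $O(N^{-2})$, provided that its samples satisfy the standard stability criterion. We give a short, self-contained proof with the same explicit error bound. The proof writes the twice integrated quantization error as a sum of tent functions and applies Taylor's formula once. It needs no summation by parts and no estimates for finite differences of the reconstruction kernel. The companion theorem for the first order scheme is also included.
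\end{abstract}

\section{Introduction}

\subsection{Analog-to-digital conversion on a closed curve}

In \textit{one-bit quantization}, every sample of a signal is replaced by $+1$ or $-1$, and a low-pass filter turns these bits into an approximation of the signal. \textit{Sigma-Delta} ($\Sigma\Delta$) \textit{modulation} selects the bits one at a time and lets later bits compensate for the errors of earlier ones. On a closed curve the samples run out after one revolution. Whatever has not been compensated by then appears in the reconstruction as a peak at the starting point.

\subsection{Sigma-Delta modulation and its boundary terms in the literature}

The approximation theory of one-bit $\Sigma\Delta$ schemes on the real line was founded by Daubechies and DeVore \cite{DD}. The minimally supported filters used below were introduced by G\"unt\"urk \cite{G} and optimized in \cite{DGK}. Boundary terms arise as soon as the number of samples is finite. Benedetto, Powell and Y{\i}lmaz \cite{BPY1,BPY2} studied them for finite frames, and used parity to determine the final state when the frame vectors sum to zero.

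For the circle, Graf, Krahmer and Krause-Solberg \cite{GKK} proved that a constant update of the samples cancels the leading boundary term of the first and second order schemes, under the stability assumptions recalled in Section IV. Their work extends the conference papers \cite{KGK,GKK19}. Krahmer and Lupoli \cite{KL} recently carried the method over to the two-dimensional torus. They derive the second order error bound directly \cite[Theorem 4.2]{KL} and refer to \cite{GKK} for the cancellation. Wang \cite{W} treats boundary terms of arbitrary order for finite Fourier sums, and also considers Taylor expansion of the weights.

\subsection{Our motivation and contribution}

Our aim is to simplify the proof of the second order result \cite[Theorem 2]{GKK}. The shortest earlier route known to us combines the error analysis of \cite{KL} with the cancellation argument of \cite{GKK}. Besides stability and parity, it takes three steps. One sums by parts twice and collects the boundary terms. One converts finite differences of the kernel into derivatives through iterated integrals. One also factors the feedback filter and evaluates norms of the resulting auxiliary filter.

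We work instead with a single piecewise linear function $U$, the twice integrated quantization error, and make two observations:

1) The function $U$ is a sum of translates of one tent, weighted by the state variables (Lemma 1). The two bounds that the theorem needs are read off as its height and its last slope.

2) Taylor's formula expresses the reconstruction error exactly in terms of $U$ (Proposition 2). This one identity replaces both the summation by parts and the iterated integrals, with no loss in the constant.

We obtain Theorems 1 and 2 of \cite{GKK} without additional hypotheses, and no outside result on quantization is used. The stability inductions and the parity step are those of \cite{G,BPY1,GKK}, and we prove them in a few lines each. The remaining tools are classical. Our use of Taylor's formula is the Peano kernel method \cite{D}, and the tent is a linear B-spline \cite{CS}. B-splines also occur in \cite{DD}, where they represent differences of the kernel.

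\subsection{Organization of the paper}

Section II fixes the setting and proves stability. Section III contains the two observations above. In Section IV we deduce both update theorems and note that a suitable update can be found without a preliminary run. Section V gives a small example, and Section VI concludes.

\section{Preliminaries}

\subsection{Basics of $\varSigma\varDelta$ modulation}

For real inputs $y_0,\dots,y_{N-1}$, the \emph{greedy one-bit $\varSigma\varDelta$ quantizer} starts from $v_n=0$ for $n<0$ and computes
\begin{equation}\label{scheme}
q_n=\sign\big((h*v)_n+y_n\big),\qquad v_n=(h*v)_n+y_n-q_n .
\end{equation}
Here $(h*v)_n=\sum_{j\ge1}h_jv_{n-j}$, and $\sign(x)$ is $1$ for $x>0$ and $-1$ for $x\le0$. We use the same feedback filters as \cite{GKK}. For order $m=1$, the only nonzero coefficient is $h_1=1$. For order $m=2$, we fix an integer $k\ge2$, and the nonzero coefficients are
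\begin{equation}\label{filter}
h_1=\frac{k}{k-1},\qquad h_k=-\frac1{k-1}.
\end{equation}
The theorems are phrased in terms of the sequence $u$ determined by
\begin{equation}\label{u}
\Delta^m u_n=y_n-q_n,\qquad u_{-1}=\dots=u_{-m}=0,
\end{equation}
where $\Delta u_n=u_n-u_{n-1}$. For $m=1$ we have $u=v$. We call
\begin{equation}\label{R}
R:=\sum_{n=0}^{N-1}(y_n-q_n)=\Delta^{m-1}u_{N-1}
\end{equation}
the \emph{mismatch} of the run.

We need the stability criterion of \cite{SS,G} in a form that excludes one endpoint.

\begin{proposition}[Stability criterion]\label{prop:stab}
Let $h$ be one of the filters above. If
\begin{equation}\label{stab}
\|h\|_{\ell^1}+\|y\|_{\ell^\infty}\le2,
\end{equation}
then $v_n\in(-1,1]$ for all $n$.
\end{proposition}

\begin{proof}
Suppose that all states before time $n$ lie in $(-1,1]$, and let $x=(h*v)_n+y_n$. The term $h_1v_{n-1}$ lies in $(-h_1,h_1]$, and the other terms total at most $2-h_1$ in modulus. Thus $x\in(-2,2]$, and so $v_n=x-\sign(x)\in(-1,1]$.
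\end{proof}

The proof in \cite{GKK} uses the open interval $(-1,1)$, which is not quite invariant, since $x=0$ gives $v_n=1$. The half-open interval covers this case too.

\subsection{Sampling and reconstruction on the circle}

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Throughout, $f:\mathbb T\to\mathbb R$ is \emph{$K$-bandlimited}, that is, a trigonometric polynomial of degree at most $K$. We take $N\ge2K+1$ samples $y_n=f(2\pi n/N)$. With the Dirichlet kernel $\varphi^K(t)=\sum_{|\ell|\le K}e^{i\ell t}$, the function and its reconstruction from the bits are
\begin{equation}\label{rec}
f(t)=\frac1N\sum_{n=0}^{N-1}y_n\,\varphi^K\Big(t-\frac{2\pi n}N\Big),\qquad
f_r(t):=\frac1N\sum_{n=0}^{N-1}q_n\,\varphi^K\Big(t-\frac{2\pi n}N\Big).
\end{equation}
The first formula holds because $\sum_{n=0}^{N-1}e^{2\pi ijn/N}=0$ for $0<|j|\le2K$. We use unnormalized Lebesgue measure on $\mathbb T$ and abbreviate
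\[
C_K:=\big\|(\varphi^K)''\big\|_{L^1}+\big\|(\varphi^K)'\big\|_{L^\infty}.
\]

\section{Error analysis by tent functions}

For the second order scheme, define
\begin{equation}\label{U}
U(x):=\sum_{n=0}^{N-1}(y_n-q_n)(x-n)_+,\qquad\text{where } x_+=\max\{x,0\}.
\end{equation}
Summing \eqref{u} twice gives $u_n=U(n+1)$. Since $U(0)=0$ and $U$ is linear between consecutive integers, we have $\max_{[0,N]}|U|=\|u\|_{\ell^\infty}$.

Let $B$ be the \emph{tent} that rises linearly from $0$ to $1$ on $[0,1]$, falls linearly to $0$ on $[1,k]$, and vanishes elsewhere. At the points $0$, $1$, $k$, its slope jumps by $1$, $-h_1$, $-h_k$, respectively.

\begin{lemma}\label{lem:tent}
For the second order scheme,
\begin{equation}\label{tent}
U(x)=\sum_{n<N}v_nB(x-n),\qquad -1\le x\le N.
\end{equation}
If \eqref{stab} holds, then $\|u\|_{\ell^\infty}\le k/2$ and $|R|<2$.
\end{lemma}

\begin{proof}
Both sides of \eqref{tent} are continuous, are linear between consecutive integers, and vanish on $[-1,0]$. At $n\in\{0,\dots,N-1\}$, their slopes jump by $y_n-q_n$ and by $v_n-h_1v_{n-1}-h_kv_{n-k}$. These jumps agree by \eqref{scheme}, which proves \eqref{tent}.

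Under \eqref{stab}, all $v_n$ lie in $(-1,1]$. Evaluating \eqref{tent} at the integers gives $\|u\|_{\ell^\infty}\le\sum_jB(j)=k/2$. Taking slopes on $(N-1,N)$ gives
\begin{equation}\label{slope}
R=v_{N-1}-\frac{v_{N-2}+\dots+v_{N-k}}{k-1}.
\end{equation}
This is a difference of two numbers in $(-1,1]$, so $|R|<2$.
\end{proof}

We now turn to the reconstruction error.

\begin{proposition}[Error analysis for orders one and two]\label{prop:err}
Let $f$ and $f_r$ be as in \eqref{rec}. For every $t\in\mathbb T$,
\begin{equation}\label{err}
\Big|f(t)-f_r(t)-\frac RN\varphi^K(t)\Big|\le
\begin{cases}
\big\|(\varphi^K)'\big\|_{L^1}\,\|u\|_{\ell^\infty}\,N^{-1},&m=1,\\[3pt]
2\pi C_K\,\|u\|_{\ell^\infty}\,N^{-2},&m=2.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Put $\psi(x)=\varphi^K(t-2\pi x/N)$, so that $\psi(N)=\varphi^K(t)$. Let $m=2$. For $0\le n<N$, Taylor's formula at the point $N$ reads
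\[
\psi(n)=\psi(N)-(N-n)\psi'(N)+\int_0^N(x-n)_+\,\psi''(x)\,dx .
\]
Multiplying by $y_n-q_n$ and summing over $n$, we get
\[
N\big(f(t)-f_r(t)\big)=R\,\varphi^K(t)-U(N)\psi'(N)+\int_0^NU(x)\psi''(x)\,dx .
\]
The bound follows because $|U|\le\|u\|_{\ell^\infty}$ on $[0,N]$ and $|\psi'(N)|+\int_0^N|\psi''|\le2\pi C_K/N$.

For $m=1$, start from $\psi(n)=\psi(N)-\int_n^N\psi'$ instead. The same summation gives
\[
N\big(f(t)-f_r(t)\big)=R\,\varphi^K(t)-\int_0^Nu_{\lfloor x\rfloor}\psi'(x)\,dx,
\]
and $\int_0^N|\psi'|=\|(\varphi^K)'\|_{L^1}$.
\end{proof}

The peak at the starting point is therefore the single term $\frac RN\varphi^K$, and it remains to make the mismatch vanish.

\section{The updated $\Sigma\Delta$ schemes}

The update of \cite{GKK} runs \eqref{scheme} a second time, on the samples
\begin{equation}\label{update}
\tilde y_n:=y_n+\delta,\qquad \delta:=-\frac RN=-\frac{\Delta^{m-1}u_{N-1}}N,
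\end{equation}
of the $K$-bandlimited function $\tilde f=f+\delta$. A tilde marks the quantities of this second run. Since $\sum_n\tilde y_n=\sum_nq_n$, the new mismatch is even:
\begin{equation}\label{parity}
\tilde R=\sum_{n=0}^{N-1}(q_n-\tilde q_n)\in2\mathbb Z .
\end{equation}

\subsection{First order $\varSigma\varDelta$ scheme}

Here the updated samples are allowed to violate \eqref{stab}. The estimate that handles this is a condensed form of \cite[Lemma 4]{GKK}.

\begin{theorem}[Uniform update, first order]\label{thm:1}
Let $m=1$, let $f$ be $K$-bandlimited, and let $N\ge2K+1$. Suppose that $\|y\|_{\ell^\infty}\le1$. Then the update \eqref{update} gives $\tilde u_{N-1}=0$ and
\[
\|\tilde f-\tilde f_r\|_{L^\infty}\le\frac{\|\tilde u\|_{\ell^\infty}}N\big\|(\varphi^K)'\big\|_{L^1}\le\frac2N\big\|(\varphi^K)'\big\|_{L^1}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:stab} gives $|R|=|v_{N-1}|\le1$, so $|\tilde y_n|\le1+1/N$. From $|x-\sign(x)|\le\max\{1,|x|-1\}$ we obtain $|\tilde u_n|\le\max\{1,|\tilde u_{n-1}|+1/N\}$. As $\tilde u_{-1}=0$, it follows that $|\tilde u_n|\le1+n/N<2$ for $0\le n<N$. Hence $\tilde u_{N-1}=\tilde R=0$ by \eqref{parity}, and Proposition \ref{prop:err} yields the bound.
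\end{proof}

\subsection{Second order $\varSigma\varDelta$ scheme}

The following is \cite[Theorem 2]{GKK}, together with the explicit estimate obtained in its proof.

\begin{theorem}[Uniform update, second order]\label{thm:2}
Let $m=2$ with the filter \eqref{filter}, let $f$ be $K$-bandlimited, and let $N\ge2K+1$. Suppose that the updated samples \eqref{update} satisfy the stability criterion \eqref{stab}. Then $\Delta\tilde u_{N-1}=0$ and
\begin{equation}\label{main}
\|\tilde f-\tilde f_r\|_{L^\infty}\le\frac{2\pi\|\tilde u\|_{\ell^\infty}}{N^2}\Big(\big\|(\varphi^K)''\big\|_{L^1}+\big\|(\varphi^K)'\big\|_{L^\infty}\Big)\le\frac{\pi kC_K}{N^2}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:tent} gives $|\tilde R|<2$ and $\|\tilde u\|_{\ell^\infty}\le k/2$. Hence $\Delta\tilde u_{N-1}=\tilde R=0$ by \eqref{parity}, and Proposition \ref{prop:err} yields \eqref{main}.
\end{proof}

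In \cite{GKK} the original samples are assumed to satisfy \eqref{stab} as well. In that case, Lemma \ref{lem:tent} also shows that the update is small, namely $|\delta|<2/N$.

\emph{Remark.} The values $g_j=B(j+1)$ form the auxiliary filter of \cite{G,GKK}, for which $u=g*v$, and $k/2$ is the known value of $\|g\|_{\ell^1}$ \cite{G,DGK}. The initialization in \cite{GKK} is stated as $(g*v)_{-1}=(g*v)_{-2}=0$. This says exactly that the right side of \eqref{tent} vanishes on $[-1,0]$. Our proof therefore applies unchanged to any initial states in $(-1,1]$ with this property.

\subsection{An update without a preliminary run}

The first run was used only to make $\tilde R$ even. Any sum of $N$ signs lies in $N+2\mathbb Z$, so every shift $\delta$ with
\begin{equation}\label{lattice}
N\delta+\sum_{n=0}^{N-1}y_n\in N+2\mathbb Z
\end{equation}
has the same effect. Let $\delta_*$ be such a shift of least modulus. It is computed from the sum of the samples, and $|\delta_*|\le1/N$.

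\begin{corollary}
Let $f$ be $K$-bandlimited, let $N\ge2K+1$, and suppose that the samples $y_n+\delta_*$ satisfy \eqref{stab} for the filter \eqref{filter}. Then one second order run on these samples satisfies the conclusions of Theorem \ref{thm:2} with $\tilde f=f+\delta_*$. Moreover,
\[
\|f-\tilde f_r\|_{L^\infty}\le\min_{p\in\{-1,1\}^N}\|f-f_p\|_{L^\infty}+\frac{\pi kC_K}{N^2},
\]
where $f_p$ denotes the reconstruction \eqref{rec} from the bits $p$.
\end{corollary}

\begin{proof}
By \eqref{lattice}, $\tilde R$ is even, so the proof of Theorem \ref{thm:2} applies. Thus $\|f-\tilde f_r\|_{L^\infty}\le|\delta_*|+\pi kC_KN^{-2}$. We now average, as in \cite[Lemma 3]{GKK}. The mean of $f_p-f$ over $\mathbb T$ is $\frac1N\sum_n(p_n-y_n)$, which is itself a shift satisfying \eqref{lattice}. Hence $\|f-f_p\|_{L^\infty}\ge|\delta_*|$.
\end{proof}

\section{A numerical example}

The following case can be checked by hand. Take $k=4$, $N=6$ and $f\equiv\frac14$. The first run has $\sum_nq_n=2$, so $R=-\frac12$ and $\delta=\frac1{12}$. The updated samples $\tilde y_n=\frac13$ satisfy \eqref{stab} with equality. The two runs are
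\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|rrrrrr}
n&0&1&2&3&4&5\\ \hline
q_n&1&-1&1&-1&1&1\\
v_n&-\frac34&\frac14&-\frac5{12}&\frac{25}{36}&\frac{23}{54}&-\frac{43}{162}\\ \hline
\tilde q_n&1&-1&1&1&-1&1\\
\tilde v_n&-\frac23&\frac49&-\frac2{27}&-\frac{62}{81}&\frac{130}{243}&-\frac{74}{729}
\end{array}
\]
The update changes two bits and preserves the sum of the bits, so $\tilde R=0$. In agreement with \eqref{slope}, the last state $\tilde v_5$ is the mean of $\tilde v_2$, $\tilde v_3$ and $\tilde v_4$.

\section{Conclusions and future work}

For the filters \eqref{filter} and under the stability criterion, the second order update theorem comes down to two properties of a sum of tents. Its last slope lies strictly between $-2$ and $2$, and so vanishes once it is even. Its height is at most $k/2$, which Taylor's formula turns into an error of order $N^{-2}$. We make no claim about orders $m\ge3$. There, Taylor's formula produces further endpoint terms that \eqref{parity} does not control, and it would be interesting to find an equally simple way to remove them.

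\end{document}
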